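# Sharp Thresholds for Frank-Wolfe-Thresholding: When Subsampling Costs No Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frank-Wolfe-Thresholding (FW-T) method recovers a low-rank matrix from incomplete and corrupted entries by alternating rank-one SVDs with soft-thresholding. Its known guarantees allow the number of iterations to grow inversely with the fraction of observed entries. We show that this loss is decided by the ratio $\lambda$ of the two regularization weights, because thresholding forces the Frank-Wolfe directions to delocalize. For an $n\times n$ matrix with $d$ uniformly sampled entries per row, the loss disappears for all data exactly when $\lambda$ reaches the order of $\min\{d^{3/4},n^{1/2}\}$. For near-Ramanujan sampling of fixed degree $d$, the threshold is $(d-1)^{1/4}+(d-1)^{3/4}$, and we compute the exact exponent of the slowdown below it. Removing the line search of FW-T lowers the threshold for dimension-free convergence to $2\sqrt{d-1}$. No step-size rule, even a fully corrective one, lowers it further.

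## 1. Introduction

Suppose we see the entries of $M\in\mathbb R^{n\times n}$ on a set $\Omega$, the *mask*, which contains about a fraction $\rho$ of all positions, or $d=\rho n$ per row. Compressive principal component pursuit [2, 3] splits $M$ into low-rank and sparse parts by solving

$$
\min_{L,S}\; f(L,S)\doteq\tfrac12\|\mathcal P_\Omega[L+S-M]\|_F^2+\lambda_L\|L\|_*+\lambda_S\|S\|_1. \tag{1.1}
$$

Mu, Zhang, Wright and Goldfarb [1] proposed FW-T for this problem. It takes a Frank-Wolfe step in $L$, with a line search, and then a proximal step in $S$. In their experiments its iteration count barely changed as $\rho$ decreased, while those of ISTA and FISTA grew. *Can the iteration count of FW-T be bounded independently of $\rho$, whatever the data?*

Let $U$ be the bound on $\|L^\star\|_*$ used by the method, and put $\lambda=\lambda_L/\lambda_S$. Let $\Gamma=\Gamma(\Omega,\lambda)$ be the smallest number such that every run of FW-T, as specified in Section 2.1, on every $M$ satisfies

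$$
f(L^k,S^k)-f^\star\le \Gamma\,U^2/k\qquad(k\ge1). \tag{1.2}
$$

A matrix of bounded rank with entries of size $\lambda_S$ has nuclear norm of order $n\lambda_S$. The natural scale of the objective is then $\lambda_S^2|\Omega|\asymp\rho U^2$. Reaching a fraction $\varepsilon$ of this scale takes $\Gamma/(\rho\varepsilon)$ iterations, so the question is whether $\Gamma=O(\rho)$.

The analyses in [1, 4, 5] gain no factor of $\rho$. Garber, Kaplan and Sabach [6] point out that the guarantee in [1] does not improve on plain Frank-Wolfe. Their own hybrid method removes the size of the sparse term from the bound, for strongly convex losses. Linearly convergent variants [8, 9] require strong convexity or quadratic growth, and fast nonconvex methods such as [10] assume an incoherent low-rank model. Closest to our question, Shalev-Shwartz, Gonen and Shamir [7] observed that rank-one directions with entries of equal magnitude have curvature smaller by the factor $\rho$. They searched for such directions heuristically, and their guarantee retains the factor $1/\rho$.

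We show that thresholding produces sufficiently flat directions automatically once $\lambda$ passes a threshold, and we locate that threshold.

- **Uniform sampling.** Let $\log n\lesssim d\le n/\log n$ and $\lambda\ge\sqrt d$. Then $\Gamma=O(\rho)$ if and only if $\lambda\gtrsim\min\{d^{3/4},n^{1/2}\}$ (Theorem 3.3).
- **Near-Ramanujan sampling.** Fix $d=q+1$ and write $\lambda=q^{1/p}+q^{1-1/p}$ with $p\ge2$. Then $\Gamma=\Theta(\rho)$ for $p>4$, and $\Gamma=\rho\,n^{4/p-1+o(1)}$ for $p\le4$ (Theorem 4.2).
- **Other step sizes.** On the latter masks, the step $2/(k+2)$ gives a dimension-free rate for every $\lambda>2\sqrt q$. For $\lambda<2\sqrt q$, every step-size rule needs a number of iterations linear in $n$ (Theorems 5.1 and 5.2).

The upper bounds assume nothing about rank, incoherence or corruptions. Predetermined steps are known to beat line search in their dependence on $k$ in some settings [11]. Here the separation is polynomial in the dimension. Our graph-theoretic tools come from the $\ell_p$ theory of regular trees and expanders [12, 13]. Brooks and Lindenstrauss [14] used related norm bounds to delocalize eigenvectors of regular graphs.

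Section 2 bounds $\Gamma$ above and below by quantities that depend only on the mask and on $\lambda$. Sections 3 and 4 evaluate them for the two sampling models. Section 5 treats other step sizes, and Section 6 discusses what remains open.

## 2. Preliminaries

Rescaling the data and both weights leaves $\Gamma$ unchanged, so we set $\lambda_S=1$ and $\lambda_L=\lambda$. Let $A$ be the 0/1 indicator matrix of $\Omega$, and put

$$
E=A-\rho\mathbf 1\mathbf 1^\top,\qquad \mu=\|E\|,\qquad
\mathcal A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad
\mathcal E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}.
$$

Thus $\mathcal A$ is the adjacency matrix of a bipartite graph whose $2n$ vertices are the rows and columns. For a vertex set $W$, the matrix $A_W$ is $A$ with the rows and columns outside $W$ set to zero. Inequalities between vectors are entrywise. Positive constants $c,C$ may change from line to line.

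### 2.1. FW-T method

Let $\mathcal T$ denote soft-thresholding at level 1. For fixed $L$, the best sparse term is $\mathcal T[\mathcal P_\Omega[M-L]]$. It gives the objective value $H(L)+\lambda\|L\|_*$, where

$$
H(L)=\sum_{(i,j)\in\Omega}\psi(M_{ij}-L_{ij}),\qquad
\psi(y)=\begin{cases}y^2/2,&|y|\le1,\\ |y|-1/2,&|y|>1.\end{cases}
$$

The matrix $G(L)=-\nabla H(L)$ is $\mathcal P_\Omega[M-L]$ with its entries clipped to $[-1,1]$.

**Algorithm 1 (FW-T).** Choose $U$ with $\|L^\star\|_*\le U\le H(0)/\lambda$ for some minimizer $L^\star$. Set $L^0=0$ and $t^0=0$. For $k=0,1,\dots$:

1. Set $S^k=\mathcal T[\mathcal P_\Omega[M-L^k]]$, $g^k=H(L^k)+\lambda t^k$ and $U^k=\min\{U,g^k/\lambda\}$.
2. Compute a leading singular triple $(\sigma^k,u^k,v^k)$ of $G(L^k)$. If $\sigma^k>\lambda$, set $(V^k,V_t^k)=U^k(u^k(v^k)^\top,1)$ and call $u^k(v^k)^\top$ an *atom*. Otherwise set $(V^k,V_t^k)=(0,0)$.
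3. Choose $(a,b)\in[0,1]^2$ to minimize
$$
\tfrac12\|\mathcal P_\Omega[(1-a)L^k+aV^k+(1-b)S^k-M]\|_F^2+\lambda\big((1-a)t^k+aV_t^k\big)+(1-b)\|S^k\|_1 .
$$
4. Set $(L^{k+1},t^{k+1})=(1-a)(L^k,t^k)+a(V^k,V^k_t)$.

With $U=H(0)/\lambda$, this is the method of [1] with one change: we threshold once before the first iteration, rather than starting from $S=0$. The Frank-Wolfe vertex for the sparse term in [1] is then always zero, because $\|G(L^k)\|_\infty\le1$. This is why step 3 only rescales $S^k$.

### 2.2. Curvature of the atoms

Call $x=(u,v)\in\mathbb R^{2n}$ *$\lambda$-dominated* if $u,v$ are nonnegative unit vectors and $\lambda x\le\mathcal Ax$. For $2<r\le4$, define

$$
\kappa_r(\lambda)=\sup\Big\{\sum_{(i,j)\in\Omega}(u_iv_j)^{r/2}\;:\;(u,v)\text{ is $\lambda$-dominated}\Big\},
$$

with $\sup\emptyset=0$. We write $\kappa=\kappa_4$, and note that $\kappa\le1$. The next lemma is where thresholding enters.

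**Lemma 2.1.** *For every atom, $(|u^k|,|v^k|)$ is $\sigma^k$-dominated, and hence $\lambda$-dominated.*

*Proof.* We have $|G(L^k)|\le A$ entrywise. Take absolute values in $\sigma^ku^k=G(L^k)v^k$ and $\sigma^kv^k=G(L^k)^\top u^k$. ∎

Put $\Delta^k=g^k-f^\star$. Since $\|L^k\|_*\le t^k$, this bounds $f(L^k,S^k)-f^\star$ from above. The standard Frank-Wolfe argument [4] now gives an upper bound.

**Theorem 2.2.** *For $k\ge1$, we have $\Delta^k\le8\kappa(\lambda)U^2/(k+1)$. In particular, $\Gamma\le8\kappa(\lambda)$. Moreover, for every $\nu\ge\lambda$,*

$$
\Delta^k\le\max\Big\{\frac{8\kappa(\nu)U^2}{k+1},\;2\nu U\Big\}. \tag{2.1}
$$

*Proof.* The pair $(V^k,V_t^k)$ maximizes $\langle G(L^k),V\rangle-\lambda t$ over $\|V\|_*\le t\le U^k$. This set contains $(L^\star,\|L^\star\|_*)$, because $\lambda\|L^\star\|_*\le f^\star\le g^k$. By convexity of $H$,

$$
\delta^k\doteq\langle G(L^k),V^k-L^k\rangle-\lambda(V_t^k-t^k)\ge\Delta^k. \tag{2.2}
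$$

Both $L^k$ and $V^k$ are nonnegative combinations of atoms with total weight at most $U$. Lemma 2.1 therefore gives $\|\mathcal P_\Omega[V^k-L^k]\|_F\le2U\sqrt{\kappa(\lambda)}$. Comparing the minimizer in step 3 with $(a,0)$ yields

$$
\Delta^{k+1}\le(1-a)\Delta^k+2a^2\kappa(\lambda)U^2\qquad(0\le a\le1).
$$

For $1<\beta\le2$ and $B\ge0$, multiplying by $(j+1)(j+2)$ and summing shows that

$$
\Delta^{j+1}\le\tfrac{j}{j+2}\Delta^j+B(j+2)^{-\beta}\ \ (0\le j<k)
\quad\Longrightarrow\quad \Delta^k\le B(k+1)^{1-\beta}. \tag{2.3}
$$

Taking $a=2/(j+2)$ and $\beta=2$ proves the first claim.

If $\sigma^j>\nu$ for all $j<k$, the same proof applies with $\kappa(\nu)$. Otherwise $\sigma^j\le\nu$ for some $j<k$. Since $\Delta^k$ is nonincreasing, we then have $\Delta^k\le\delta^j\le(\nu-\lambda)U+(\nu+\lambda)U=2\nu U$. ∎

Conversely, a submatrix of the mask whose leading direction has large curvature gives a slow instance.

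**Theorem 2.3.** *Suppose that $A_W$ has a simple leading singular value $\sigma>\max\{\lambda,1\}$, with nonnegative unit singular vectors $u,v$. Put $\kappa_W=\|\mathcal P_\Omega[uv^\top]\|_F^2$. For every $k\ge\kappa_W|\Omega|/(32(\sigma-\lambda))$, there is an $M$ such that, for every allowed $U$,*

$$
f(L^k,S^k)-f^\star\ge\frac{\lambda^2}{576\,\sigma^2}\cdot\frac{\kappa_WU^2}{k}.
$$

*Proof.* Let $X=\mathcal P_\Omega[uv^\top]$. It is nonnegative, vanishes outside the support of $A_W$, and has $\|X\|_1=\sigma$. That support has at least two positions, since $\sigma>1$. Let $N$ be the indicator of one where $X$ is smallest, so that $\langle X,N\rangle^2\le\kappa_W/2$. As $\kappa_W\le1$, for all real $\alpha,\beta$,

$$
\|\alpha X+\beta N\|_F^2\ge(1-2^{-1/2})(\kappa_W\alpha^2+\beta^2)\ge\tfrac18\kappa_W(|\alpha|+|\beta|)^2. \tag{2.4}
$$

Set

$$
\tau=32k(\sigma-\lambda)/\kappa_W\ge|\Omega|,\qquad M=A_W+\tau(X+N).
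$$

At $L=tuv^\top$ with $0\le t\le\tau$, the thresholded sparse term is $S=(\tau-t)X+\tau N$. Also $G(L)=A_W$ and $H(L)=H(0)-\sigma t$.

We claim that $L^j=t^juv^\top$ and $t^j\le j\tau/(2k)$ for $j\le k$. Assume this for some $j<k$. The next atom is $uv^\top$, so $L^{j+1}=(t^j+\eta)uv^\top$ with $\eta=t^{j+1}-t^j$. Since $\langle A_W,S^j\rangle=\|S^j\|_1$, the objective in step 3 changes by

$$
-\eta(\sigma-\lambda)+\tfrac12\|\eta X-bS^j\|_F^2 .
$$

This change is nonpositive. Apply (2.4) with $\alpha=\eta-b(\tau-t^j)$ and $\beta=-b\tau$, for which $|\alpha|+|\beta|\ge|\eta|$. We obtain $\kappa_W\eta^2/16\le\eta(\sigma-\lambda)$. Hence $\eta\le\tau/(2k)$, which proves the claim.

Comparing $L^k$ with $\tau uv^\top$ gives

$$
f(L^k,S^k)-f^\star\ge\frac{(\sigma-\lambda)\tau}{2}=\frac{\kappa_W\tau^2}{64k}. \tag{2.5}
$$

Finally, $\lambda U\le H(0)\le\|M\|_1\le|\Omega|+(\sigma+1)\tau\le3\sigma\tau$. ∎

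## 3. FW-T Method for Uniform Sampling

We first show that dominated vectors are flat on any mask with small $\mu$. We then construct submatrices showing that the resulting threshold has the right order.

### 3.1. Properties of the mask

Put $\theta=\rho\sqrt n/\lambda$. Unit vectors have $\ell_1$ norm at most $\sqrt n$, so every $\lambda$-dominated $x$ satisfies

$$
x\le\theta\mathbf 1+|\mathcal Ex|/\lambda. \tag{3.1}
$$

**Lemma 3.1.** *Suppose that all vertex degrees are at most $2d$, that $2<r\le4$, and that $\lambda\ge4\mu^{2/r}d^{1-2/r}$. Then*

$$
\kappa_r(\lambda)\le(1+2^{4-r})\,d\,n^{1-r/2}.
$$

*In particular, $\lambda\ge4\sqrt{\mu d}$ implies $\kappa(\lambda)\le2\rho$ and $\Gamma\le16\rho$.*

*Proof.* Let $x=(u,v)$ be $\lambda$-dominated. Its existence implies $\lambda\le\|A\|\le2d$. The absolute row sums of $\mathcal E$ are at most $3d$, so Riesz–Thorin interpolation gives

$$
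\|\mathcal E\|_{r\to r}\le\mu^{2/r}(3d)^{1-2/r}\le\lambda/2 .
$$

By (3.1), $x\le\min\{x,\theta\}+|\mathcal Ex|/\lambda$. Hence $\|x\|_r\le2\|\min\{x,\theta\}\|_r$, and $\|x\|_r^r\le2^{r+1}\theta^{r-2}$. Splitting $A=\rho\mathbf 1\mathbf 1^\top+E$ and using $\sum_iu_i^{r/2}\le n^{1-r/4}$, and likewise for $v$, we get

$$
\sum_\Omega(u_iv_j)^{r/2}\le\rho n^{2-r/2}+\tfrac\mu2\|x\|_r^r
\le n^{1-r/2}\big(d+2^{4-r}\mu(4d/\lambda)^{r-2}\big).
$$

The hypothesis says that $\mu\le d(\lambda/4d)^{r/2}$. Thus $\mu(4d/\lambda)^{r-2}\le d(\lambda/4d)^{2-r/2}\le d$. ∎

In *uniform sampling*, each position belongs to $\Omega$ independently with probability $\rho$.

**Lemma 3.2.** *There are absolute constants $C_0,K\ge1$ such that, for $d\ge C_0\log n$, the following hold with probability tending to one:*

1. *all degrees lie in $[d/2,2d]$;*
2. *$\mu\le K\sqrt d$;*
3. *$|\Omega\cap(I\times J)|\le2\rho|I||J|+2(|I|+|J|)\log n$ for all sets $I$ of rows and $J$ of columns.*

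*Proof.* The first claim follows from Chernoff's inequality. The second is [15, Theorem 5.2], applied to the bipartite graph. For the third, $\mathbb E\exp|\Omega\cap(I\times J)|\le\exp(2\rho|I||J|)$. A given pair therefore fails with probability at most $n^{-2(|I|+|J|)}$. The sum over nonempty pairs tends to zero. ∎

### 3.2. Convergence analysis

**Theorem 3.3.** *Let $C_0\log n\le d\le n/\log n$, and put $\lambda_c=\min\{d^{3/4},n^{1/2}\}$. There are absolute constants $c,C>0$ such that, with probability tending to one, the following hold for all $\lambda$.*

*(a) If $\lambda\ge C\lambda_c$, then $\Gamma\le8\kappa(\lambda)\le C\rho$.*

*(b) If $\sqrt d\le\lambda\le cd$, then*

$$
\Gamma\ge c\rho\,\max\Big\{1,\ \min\Big\{\frac{d^3}{\lambda^4},\frac n{\lambda^2}\Big\}\Big\}.
$$

*Proof.* We work on the event of Lemma 3.2.

(a) If $\lambda_c=d^{3/4}$, apply Lemma 3.1. Otherwise we may assume $\lambda\ge\sqrt n$, so that $\theta\le\rho$. Let $x=(u,v)$ be $\lambda$-dominated. By (3.1), the squares of its entries exceeding $2\theta$ sum to at most

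$$
4\|\mathcal Ex\|_2^2/\lambda^2\le8K^2\rho.
$$

The terms of $\sum_\Omega u_i^2v_j^2$ that involve such entries contribute at most the same amount. For the remaining terms, put $I_s=\{i:s<u_i^2\le4\theta^2\}$ and $J_t=\{j:t<v_j^2\le4\theta^2\}$. By the third property of Lemma 3.2, their sum is

$$
\int_0^{4\theta^2}\!\!\int_0^{4\theta^2}|\Omega\cap(I_s\times J_t)|\,ds\,dt\le2\rho+16\theta^2\log n\le18\rho .
$$

(b) We build a submatrix of norm comparable to $\lambda$ in which a few rows keep all their observed entries. Put

$$
\nu=K\lambda\ge\max\{\mu,\sqrt d\},\qquad c_0=\frac1{4(1+K)^2},\qquad z=\Big\lceil\frac{16\nu^2n}{c_0d^3}\Big\rceil .
$$

For $c$ small enough, $z\le n/d$. Take any set $Z$ of $z$ rows, and let $J$ be the support of $y=A^\top\mathbf 1_Z$. We have $\|y\|_1\ge dz/2$ and

$$
\|y\|_2\le\rho z\sqrt n+\mu\sqrt z\le(1+K)\sqrt{dz}.
$$

By Cauchy–Schwarz, $|J|\ge c_0dz$.

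For a row set $I\supseteq Z$, let $s=\rho\sqrt{|I||J|}$. This is at most $\sqrt d\le\nu$ for $I=Z$, and at least $4\nu$ when $I$ contains all rows. Adding one row multiplies it by at most $\sqrt2$, so we can choose $I$ with $4\nu\le s\le6\nu$.

Let $W=I\cup J$. The matrix $A_W$ is within $\nu$ of $\rho\mathbf 1_I\mathbf 1_J^\top$ in operator norm. Its leading singular value therefore satisfies $|\sigma-s|\le\nu$, and its other singular values are at most $\nu$. So Theorem 2.3 applies, with $\lambda/\sigma\ge1/(7K)$, and it remains to bound $\kappa_W$.

The number of ones in $A_W$ is at most $\sigma\sqrt{|I||J|}=\sigma s/\rho$. Since $\sum_\Omega u_iv_j=\sigma$, Cauchy–Schwarz gives $\kappa_W\ge\rho\sigma/s\ge3\rho/4$.

Next, $s-\nu\le\sigma\le\rho\sqrt{|I|}\,\|v\|_1+\nu$, so $\|v\|_1\ge\sqrt{|J|}/2$. Every column of $J$ has a neighbor in $Z$, so $\sum_{i\in Z}(Av)_i\ge\|v\|_1$. For $i\in Z$, we have

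$$
u_i=(Av)_i/\sigma,\qquad \sum_{j:(i,j)\in\Omega}v_j^2\ge(Av)_i^2/(2d).
$$

Consequently,

$$
\kappa_W\ge\sum_{i\in Z}\frac{(Av)_i^4}{2d\sigma^2}\ge\frac{\|v\|_1^4}{2d\sigma^2z^3}\ge\frac{c_0^2\,d}{32\,\sigma^2z}.
$$

Substituting $\sigma\le7K\lambda$ and $z\le\max\{1,C\lambda^2n/d^3\}$ completes the proof. ∎

**Remark 1.** For square matrices, the weights used in [1] have ratio $\lambda=\sqrt d$. With probability tending to one, some row has between $d$ and $2d$ observations, and strictly more than $d$. That row and its neighbors give $\kappa_W=1$, so $\Gamma=\Theta(1)$. The stability reported in [1] is therefore not a worst-case property at that ratio.

It does hold at moderate accuracy. If a bound $U=O(n)$ is supplied, then (2.1) and Theorem 3.3(a) give an error of $O(1/k+d^{-1/4})$ per observed entry, for every $\lambda$ and $M$.

## 4. FW-T Method for Regular Sampling

For masks of fixed degree, we can find the exact threshold and the exact exponent below it. Fix $d=q+1\ge3$. A sequence of masks is *near-Ramanujan* if all degrees equal $d$ and $\mu\le2\sqrt q+o(1)$ as $n\to\infty$. Uniformly random $d$-regular masks satisfy this bound with probability tending to one [16]. In this section, constants may depend on every fixed parameter, but not on $n$.

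Define

$$
\Lambda(p)=q^{1/p}+q^{1-1/p}\qquad(2\le p<\infty).
$$

This function increases from $2\sqrt q$ to $d$. It is the norm of the adjacency operator of the $d$-regular tree on $\ell_p$ [12, Theorem 1.2].

### 4.1. Non-backtracking walks

Let $\mathcal A_j$ count non-backtracking walks of length $j$. Then $\mathcal A_j=P_j(\mathcal A)$, where $P_0=1$, $P_1=y$, $yP_1=P_2+dP_0$, and $yP_j=P_{j+1}+qP_{j-1}$ for $j\ge2$. In particular, $y^m$ is a nonnegative combination of $P_0,\dots,P_m$.

If $y=\zeta+\xi$ and $\zeta\xi=q$, then for $j\ge1$,

$$
P_j(y)=\zeta^j+\xi^j+(1-1/q)\sum_{i=1}^{j-1}\zeta^{j-i}\xi^i ;
$$

see [12, Corollary 3.2]. Consequently, for $s\ge2$ and real $y$ with $|y|\le\Lambda(s)$,

$$
|P_j(y)|\le(j+1)q^{j(1-1/s)},\qquad P_j(\Lambda(s))\ge q^{j(1-1/s)}. \tag{4.1}
$$

Let $\Pi$ subtract from a vector its mean on each side of the graph. This orthogonal projection commutes with $\mathcal A$, and $\|\mathcal A\Pi\|=\mu$. Thus, for each fixed $s>2$ and all large $n$,

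$$
\|\mathcal A_j\Pi\|\le(j+1)q^{j(1-1/s)}\qquad\text{for all }j. \tag{4.2}
$$

**Lemma 4.1.** *Fix $2<r<p$. For large $n$, every $\Lambda(p)$-dominated vector satisfies $\|x\|_r\le Cn^{1/r-1/2}$.*

*Proof.* Choose $s>2$ and $p'$ with $rs/2<p'<p$. Counting walks gives $\|\mathcal A_j\Pi\|_{\infty\to\infty}\le3q^j$. Interpolating with (4.2) and using (4.1), we find, uniformly in $j$,

$$
\|\mathcal A_j\Pi\|_{r\to r}\le3(j+1)q^{j(1-2/(rs))}\le C\,P_j(\Lambda(p')).
$$

Expanding $y^m$ in the $P_j$ gives $\|\mathcal A^m\Pi\|_{r\to r}\le C\Lambda(p')^m$. Fix $m$ so that this is at most $\Lambda(p)^m/2$.

Since $\mathcal A$ is nonnegative, $\Lambda(p)^mx\le\mathcal A^mx$. The entries of $x-\Pi x$ lie in $[0,n^{-1/2}]$. Therefore

$$
\Lambda(p)^m\|x\|_r\le d^m(2n)^{1/r}n^{-1/2}+\tfrac12\Lambda(p)^m\|x\|_r,
$$

and the result follows by rearranging. ∎

### 4.2. Convergence analysis

**Theorem 4.2.** *Fix $0<\lambda<d$. Put $p=2$ if $\lambda\le2\sqrt q$, and otherwise define $p$ by $\Lambda(p)=\lambda$. Along every near-Ramanujan sequence of masks,*

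$$
\frac{\Gamma}{\rho}=\begin{cases}\Theta(1),&p>4,\\ n^{4/p-1+o(1)},&2\le p\le4.\end{cases}
$$

*Proof.* By regularity, $\sum_\Omega u_i^2v_j^2\le\frac d2\|x\|_4^4$. If $p>4$, Lemma 4.1 with $r=4$ gives $\kappa(\lambda)\le C/n$. If $2<p\le4$, then $\|x\|_4\le\|x\|_r$ for $2<r<p$, so $\kappa(\lambda)\le Cn^{4/r-2}$ for each such $r$. If $p=2$, use $\kappa\le1$. Theorem 2.2 now gives the upper bounds.

For the lower bounds, fix $p<p_1<p_2<\infty$. The graph is connected for large $n$. List its vertices in order of distance from a vertex $o$, and let $W$ be the shortest initial segment with

$$
\sigma\doteq\|A_W\|\ge\Lambda(p_1).
$$

Let $w$ be its last vertex, at distance $\ell$ from $o$. The graph induced on $W$ is connected, so $\sigma$ is simple by Perron–Frobenius. Its nonnegative singular pair $x=(u,v)$ vanishes outside $W$ and satisfies $\mathcal Ax=\sigma x$ on $W$. Thus $x$ is $\Lambda(p_1)$-dominated.

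*Size of $\sigma$.* Lemma 4.1 implies $\|x\|_\infty\to0$. Setting $x_w$ to zero changes $u^\top Av$ to $\sigma(1-x_w^2)$, which is less than $\Lambda(p_1)$ by minimality of $W$. Hence $\sigma\le\Lambda(p_2)<d$ for large $n$. Also $\sigma\le\rho\|u\|_1\|v\|_1+\mu$ and $\Lambda(p_1)>2\sqrt q$, so

$$
\|x\|_1\ge c\sqrt n. \tag{4.3}
$$

*Radius of $W$.* We use the typical-distance argument of [13]. Since

$$
\sigma\ge\mathbf 1^\top A_W\mathbf 1/n\ge d(1-|W^c|/n),
$$

there is a set $Y\subseteq W^c$ on one side of the graph with $|Y|\ge cn$. All its vertices are at distance at least $\ell$ from $o$. If $\ell\ge3$, choose $j\in\{\ell-2,\ell-1\}$ so that walks of length $j$ from $o$ end on that side. By (4.2), for any fixed $s>2$,

$$
0=\mathbf 1_Y^\top\mathcal A_je_o\ge\frac{|Y|}n\,dq^{j-1}-\sqrt n\,(j+1)q^{j(1-1/s)} .
$$

Thus $q^{j/s}\le C(j+1)\sqrt n$. As $s>2$ is arbitrary, $q^\ell\le n^{1+o(1)}$. This also holds trivially if $\ell<3$.

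*The peak at $o$.* The equation $\mathcal Ax=\sigma x$ holds within distance $\ell-1$ of $o$. Hence $(\mathcal A^jx)_o=\sigma^jx_o$ for $j\le\ell$, and so $(\mathcal A_jx)_o=P_j(\sigma)x_o$. Every vertex of $W$ is reached from $o$ by a non-backtracking walk of length at most $\ell$. By (4.3) and (4.1),

$$
c\sqrt n\le\sum_{j=0}^\ell(\mathcal A_jx)_o\le(\ell+1)^2q^{\ell(1-1/p_2)}\,x_o .
$$

Therefore $x_o\ge n^{1/p_2-1/2-o(1)}$. Some neighbor of $o$ has entry at least $\sigma x_o/d$, and this single edge gives

$$
\kappa_W\ge(\sigma/d)^2x_o^4\ge n^{4/p_2-2-o(1)}.
$$

Cauchy–Schwarz also gives $\kappa_W\ge\sigma^2/|\Omega|\ge c\rho$. Theorem 2.3 transfers both bounds to $\Gamma$. Since $p_2>p$ is arbitrary, the proof is complete. ∎

**Remark 2.** The slowdown occurs at constant accuracy, on data of bounded average size. Let $p<4$, and take the smallest $k$ allowed in Theorem 2.3. Then $\tau=\Theta(|\Omega|)$ and $\|M\|_1=O(|\Omega|)$. By (2.5), the error per observed entry is still at least $(\Lambda(p_1)-\lambda)/2$ after $k\ge n^{4/p_2-1-o(1)}$ iterations.

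## 5. FW-T Method with Other Step Sizes

The line search in Algorithm 1 charges quadratically for the peaks of an atom, although the next thresholding would move them into the sparse term at linear cost. We now remove this effect and show that no further change of step size lowers the threshold.

### 5.1. Removing the line search

The following proof combines our delocalization bounds with the Frank-Wolfe analysis for Hölder-continuous gradients [17].

**Theorem 5.1.** *Replace step 3 of Algorithm 1 by $a=2/(k+2)$, or by exact minimization of $H(L)+\lambda t$ along the segment in step 4. Let $2<r\le4$, and assume one of the following:*

*(a) the mask satisfies the conclusions of Lemma 3.2, and $\lambda\ge4Kd^{1-1/r}$;*

*(b) the masks are near-Ramanujan, $\lambda>\Lambda(r)$ is fixed, and $n$ is large.*

*Then, for every $M$ and $k\ge1$,*

$$
\frac{f(L^k,S^k)-f^\star}{dn}\le C\Big(\frac Un\Big)^{r/2}k^{1-r/2}.
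$$

*In case (a), $C=160$. In case (b), $C$ depends only on $d$, $\lambda$ and $r$.*

*Proof.* Put $\beta=r/2$. The derivative $\psi'$ is 1-Lipschitz and takes values in $[-1,1]$. The first-order remainder of $\psi$ at an increment $y$ is therefore at most $\min\{y^2/2,2|y|\}\le2|y|^\beta$.

Lemma 2.1 and (2.2) do not depend on the step size. By the lemma, the entrywise $\ell_\beta$ norm of $\mathcal P_\Omega[V^k-L^k]$ is at most $2U\kappa_r(\lambda)^{1/\beta}$. With $a=2/(k+2)$, either rule therefore gives

$$
\Delta^{k+1}\le(1-a)\Delta^k+2(2aU)^\beta\kappa_r(\lambda)\le\tfrac k{k+2}\Delta^k+32\kappa_r(\lambda)U^\beta(k+2)^{-\beta}.
$$

By (2.3), $\Delta^k\le32\kappa_r(\lambda)U^\beta k^{1-\beta}$. In case (a), Lemma 3.1 gives $\kappa_r(\lambda)\le5dn^{1-\beta}$. In case (b), Lemma 4.1 and $\sum_\Omega(u_iv_j)^\beta\le\frac d2\|x\|_r^r$ give $\kappa_r(\lambda)\le Cdn^{1-\beta}$. ∎

**Remark 3.** Consider near-Ramanujan masks and data with $\|\mathcal P_\Omega[M]\|_1=O(|\Omega|)$, so that $U=O(n)$. For every fixed $\lambda>2\sqrt q$, Theorem 5.1 reaches any fixed accuracy per observed entry in a bounded number of iterations. When $2\sqrt q<\lambda<q^{1/4}+q^{3/4}$, the original line search needs polynomially many on the data of Remark 2. For $d=17$, this range is $8<\lambda<10$.

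### 5.2. A lower bound for all step sizes

Call a method a *span method* if $L^0=0$ and

$$
L^k\in\operatorname{span}\{u^i(v^j)^\top:i,j<k\},
$$

where $(u^j,v^j)$ is a leading singular pair of $G(L^j)$. This includes every step-size rule, as well as the full correction used in [7]. Our construction uses distant balls, as in the proof of the Alon–Boppana bound [18].

**Theorem 5.2.** *Fix $d=q+1\ge3$ and $0<\lambda<2\sqrt q$. There is a $c>0$ with the following property. For every $d$-regular mask, there is an $M$ with entries in $[0,1]$ on which every span method satisfies*

$$
\min_Sf(L^k,S)-f^\star\ge c|\Omega|\qquad\text{for all }k\le cn.
$$

*Proof.* A vertex has at least as many closed walks of length $2\ell$ as a vertex of the $d$-regular tree, and these walks stay in its ball of radius $\ell$. The $2\ell$-th root of the tree count tends to $2\sqrt q$ [19]. Hence there are $\ell$ and $\delta>0$, depending only on $d$ and $\lambda$, such that $\|A_B\|\ge\lambda+2\delta$ for every ball $B$ of radius $\ell$.

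Greedily choose $m\ge2n/d^{2\ell+2}$ such balls $B_1,\dots,B_m$, with centers at mutual distance at least $2\ell+2$. They are disjoint, and no edge joins two of them. Take distinct numbers $\sigma_i\in[\lambda+\delta,\lambda+2\delta]$, and set

$$
M=\sum_{i=1}^m\sigma_iA_{B_i}/\|A_{B_i}\|.
$$

We claim that, for $k\le m$, the first $k$ singular pairs are supported on a union of at most $k$ balls. Assume this for some $k<m$. Then $G(L^k)$ is block diagonal over the balls, vanishes outside them, and equals $M$ on each unused ball. Its leading singular vectors are supported on blocks of largest norm. At most one of these blocks is unused, because the $\sigma_i$ are distinct. This proves the claim.

For $k\le m/2$, at least $m/2$ balls are unused. On each of them, add to $L^k$ the leading unit rank-one direction of that block, multiplied by $\delta$. Each addition lowers $H$ by at least $\delta\sigma_i-\delta^2/2$ and raises the nuclear-norm penalty by at most $\lambda\delta$. The error at $L^k$ is therefore at least $m\delta^2/4$. ∎

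## 6. Discussion

The proximal step of FW-T was introduced to update the sparse term quickly. It also constrains the low-rank update: the residual is dominated by the mask, so its large singular directions spread out when the mask expands. Above the thresholds found here, this improves the convergence bound by the full factor $\rho$ for every data matrix. On near-Ramanujan masks, the threshold is the $\ell_4$ norm of the tree's adjacency operator with the original line search, and its $\ell_2$ norm without it.

These are worst-case optimization results, for square matrices and exact singular vectors. Changing $\lambda$ changes the estimator, so they do not prescribe its statistical tuning. Theorem 5.2 does not cover methods that perturb or rescale the residual before taking an SVD. We have not settled the boundary case $\lambda=2\sqrt q$ for general step sizes, or whether the exponent of $k$ in Theorem 5.1 is optimal.
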